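# A short proof of the high-dimensional isotropic risk recursion for Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Paquette and Agarwala derived a one-step risk recursion for Muon in matrix-valued linear regression, assuming that certain gradient moments can be replaced by free probability limits. We give a short, elementary proof that needs no such assumption. Orthogonal invariance reduces the moment estimates to errors supported on a corner of fixed size, where one count of walks suffices. The drift then follows from a reflection and the Cauchy–Schwarz inequality. We recover their variance and moment formulas term by term, with error rates. Their drift formula is incorrect as printed, and we prove the corrected one.

## 1. Introduction

Muon [3] normalizes a matrix-valued gradient and applies a Newton–Schulz (NS) polynomial to its singular values. Wang, Paquette and Agarwala [8] studied one such step on an isotropic regression problem, with batch size proportional to the matrix dimensions. Their main result, Theorem 4 of [8], expresses the expected change in risk through a drift term and a variance term.

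The difficulty is that the gradient is a sum of rank-one matrices whose weights depend on those same matrices. This dependence does not affect the limiting spectrum, but it produces all of the drift. In [8] it is handled by an assumed free probability approximation, Wick contractions and cactus diagrams, together with a normalization lemma stated without proof. The closest later work, by Paquette et al. [6], uses deterministic equivalents for resolvents and a self-consistent system of equations. It treats a regularized polar update with spectrally diffuse error, and it also covers momentum, anisotropic data and whole trajectories.

We prove the one-step recursion without free probability, Wick expansions or resolvents, using two observations.

1. The unnormalized moments are orthogonally invariant polynomials in the error, so it is enough to estimate them when the error occupies a corner of fixed size. The weights are then independent of all but boundedly many coordinates of each sample.
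2. The drift hardly changes when a diffuse error is replaced by a uniformly random one. For a random error, a reflection reduces the drift to trace moments of the gradient, so it needs no enumeration of its own.

The ingredients have precedents. The walk count is Wigner's method [1, Section 2.1], and limit laws for sums of independent rectangular rank-one matrices appear in [2]. Rotating a low-rank signal onto a few coordinates is standard in the study of spectral initialization [5]. That invariant polynomials of fixed degree have a description independent of dimension is classical, and is used systematically in [4]. The reflection expresses the familiar fact that the conditional mean of a spherically symmetric vector, given linear measurements, is its projection onto their span. Our contribution is the proof that combines them.

Sections 2 and 3 give the model and the update, Section 4 states the theorem, and Section 5 discusses it. Appendix A contains the whole proof. Appendix B compares our formulas with those of [8].

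## 2. Preliminaries

Write $m=N_{\rm out}$ and $n=N_{\rm in}$. Let $\Delta=W_t-W^\star\in\mathbb R^{m\times n}$ be the difference between student and teacher, and assume $\Delta\neq0$. A batch consists of independent vectors $u_i\sim N(0,\mathrm{Id}_m)$ and $v_i\sim N(0,\mathrm{Id}_n)$, $1\le i\le B$, drawn independently of the past $\mathscr F_t$. The residuals, gradient and risk are

$$
z_i=u_i^\top\Delta v_i,\qquad G=\frac1B\sum_{i=1}^B z_i\,u_iv_i^\top,\qquad \mathscr R(W_t)=\tfrac12\mathbb Ez_1^2=\tfrac12\|\Delta\|_{\rm F}^2 .
$$

Expectations are over the batch, with $\Delta$ fixed, unless stated otherwise.

This is the model in which [8] computes: its risk identity (4) normalizes the variances, and its proofs apply Wick's theorem to the data. Isotropic covariance alone would not suffice. Multiplying each $u_i$ by an independent copy of a scalar $\zeta$ with $\mathbb E\zeta^2=1$ preserves the covariance, but multiplies the leading term of $\mathbb E\|G\|_{\rm F}^2$ by $\mathbb E\zeta^4$.

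We use the notation

$$
\alpha=\frac mB,\qquad \beta=\frac nB,\qquad \kappa=\frac B{mn},\qquad \mu_{\ell}=\mathbb Ez_1^{\ell},
$$

$$
T_q=\mathbb E\operatorname{Tr}\big((GG^\top)^q\big),\qquad \rho=\rho(\Delta)=\frac{\operatorname{Tr}\big((\Delta\Delta^\top)^2\big)}{\|\Delta\|_{\rm F}^4}\le1 .
$$

Throughout, $B\to\infty$ with $\alpha,\beta$ in a fixed compact subset of $(0,\infty)$. Implied constants depend on this set, on the order of the moment and on the NS coefficients, but never on $\Delta$. A *unit* matrix is one of Frobenius norm one.

Theorem 4 of [8] takes the residuals to be approximately Gaussian. **This is exactly the condition $\rho\to0$.** To see this, let $\Delta$ be a unit matrix. Given $v_1$, the residual $z_1$ is centered Gaussian with variance $\|\Delta v_1\|^2$. This is a convex combination of independent $\chi_1^2$ variables, with mean $1$ and variance $2\rho$. Hence, using Jensen's inequality,

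$$
\mu_4=3+6\rho,\qquad 1\le\mu_{2\ell}\le\big((2\ell-1)!!\big)^2. \tag{1}
$$

If $\rho\to0$, then $z_1\to N(0,1)$ in law. Conversely, by (1), convergence in law implies convergence of all moments, and so $\rho\to0$.

## 3. Optimization algorithm

As in Theorem 4 of [8], we take one NS step with Frobenius normalization and no momentum. For fixed real $a,b,c$,

$$
\widehat G=\frac G{\|G\|_{\rm F}},\qquad Q=\big(a\,\mathrm{Id}+b\,\widehat G\widehat G^\top+c\,(\widehat G\widehat G^\top)^2\big)\widehat G,\qquad W_{t+1}=W_t-\eta Q .
$$

The update is almost surely well defined, because $\langle\Delta,G\rangle=B^{-1}\sum_iz_i^2>0$.

## 4. Main results

Let $M(w)=\sum_{\ell\ge1}\mu_{2\ell}w^\ell$, a formal power series, and let $[w^q]$ extract the coefficient of $w^q$. Define

$$
\tau_q=\sum_{\substack{r,s\ge0\\ r+s<q}}\binom qr\binom qs\frac{\alpha^{q-r}\beta^{q-s}}{r+s+1}\,[w^q]M(w)^{r+s+1}. \tag{2}
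$$

**Theorem 1 (Muon risk recursion on isotropic data).** *For every $\Delta\ne0$,*

$$
\mathbb E[\mathscr R(W_{t+1})\mid\mathscr F_t]=\mathscr R(W_t)-\eta\mathscr D+\tfrac12\eta^2\mathscr V, \tag{3}
$$

*where the drift $\mathscr D=\mathbb E\langle\Delta,Q\rangle$ and the variance $\mathscr V=\mathbb E\|Q\|_{\rm F}^2$ satisfy*

$$
\mathscr D\simeq\frac{2\mathscr R(W_t)}{T_1^{1/2}}\left(a+b\,\frac{T_2}{T_1^2}+c\,\frac{T_3}{T_1^3}\right), \tag{4}
$$

$$
\mathscr V\simeq a^2+2ab\,\frac{T_2}{T_1^2}+(b^2+2ac)\frac{T_3}{T_1^3}+2bc\,\frac{T_4}{T_1^4}+c^2\frac{T_5}{T_1^5}. \tag{5}
$$

*Here $\simeq$ means equality after each summand is multiplied by its own factor $1+O(B^{-1/2})$, except that the factors for the $b$ and $c$ terms of (4) are $1+O(B^{-1/2}+\rho)$. These factors do not depend on $a,b,c$. Moreover, for every fixed $q\ge1$,*

$$
T_q=B\tau_q\,\big(1+O(B^{-1})\big). \tag{6}
$$

*In particular, when the residuals are asymptotically Gaussian, every term has relative error $o(1)$, and $\mu_{2\ell}$ may be replaced by $(2\ell-1)!!\,(2\mathscr R(W_t))^\ell$.*

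**Remark 2 (Relation to the statement in [8]).** Equations (3) and (5) give (13)–(15) of [8], and (6) with $q\le5$ gives the moment formulas (102)–(106) there. Equation (4) replaces the printed drift, which is false. Its $a$ term is twice too large. Its $b$ term is homogeneous of degree $-1$ in $\Delta$, whereas $\mathscr D$ has degree $1$. Its $c$ term is too small by a factor of order $B$. Appendix B gives the details.

## 5. Discussion

Since $T_q/T_1^q$ has order $B^{1-q}$, Theorem 1 gives, for $a\neq0$ and every $\Delta\neq0$,

$$
\mathscr D=a\sqrt{2\kappa\,\mathscr R(W_t)}\,\big(1+O(B^{-1/2})\big),\qquad \mathscr V=a^2+O(B^{-1}).
$$

To leading order these are the drift and variance of normalized SGD with step size $a\eta$. The corrected formula therefore confirms the main conclusion of [8], that Frobenius normalization suppresses the nonlinear part of the NS step in this regime.

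The proof treats all odd powers of $\widehat G$ at once, so it also applies to any fixed number of NS steps. The error $O(\rho)$ in (4) cannot be removed (Appendix B). Orthogonal invariance is essential to the argument, which therefore does not replace the anisotropic theory of [6].

## Appendix A. Proof of Theorem 1

We quote two textbook facts.

- *Power sums* [7, Section 7.7]. In at least $d$ variables, the products of power sums $p_\lambda$, indexed by the partitions $\lambda$ of $d$, form a basis of the real homogeneous symmetric polynomials of degree $d$.
- *Lagrange inversion* [7, Section 5.4]. For formal power series $H,\varphi$ with $\varphi(0)\ne0$, the solution of $w=\xi\varphi(w)$ satisfies $[\xi^q]H(w(\xi))=\frac1q[w^{q-1}]H'(w)\varphi(w)^q$ for $q\ge1$.

The two sides of each of (4)–(6) scale in the same way with $\Delta$, so assume $\|\Delta\|_{\rm F}=1$. By (1) and (2), $\tau_q$ is then bounded above and bounded away from zero. Put

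$$
A_q=(GG^\top)^{q-1}G,\qquad Y_q=\langle\Delta,A_q\rangle .
$$

### A.1. Reduction to a corner

Call a function $F$ on $\mathbb R^{m\times n}$ *invariant* if $F(U\Delta V^\top)=F(\Delta)$ for all orthogonal $U,V$. Replacing $(\Delta,u_i,v_i)$ by $(U\Delta V^\top,Uu_i,Vv_i)$ preserves the law of the batch, fixes each $z_i$, and sends $G$ to $UGV^\top$. Hence the moments of $z_1$, $Y_q$ and $\operatorname{Tr}((GG^\top)^q)$ are invariant homogeneous polynomials in $\Delta$.

**Lemma 3 (Corner principle).** *Let $F$ be an invariant homogeneous polynomial of degree $2d$, where $d\le m,n$. Suppose $|F|\le K$ on the unit matrices supported in the upper left $d\times d$ corner. Then for all unit $\Delta,\Delta'$,*

$$
|F(\Delta)|\le C_dK,\qquad |F(\Delta)-F(\Delta')|\le C_dK\big(\rho(\Delta)+\rho(\Delta')\big),
$$

*where $C_d$ depends only on $d$.*

**Proof.** On diagonal matrices, $F$ is symmetric in the diagonal entries and even in each. By the singular value decomposition,

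$$
F=\sum_{\lambda\vdash d}c_\lambda p_\lambda,\qquad p_\lambda(\Delta)=\prod_j\operatorname{Tr}\big((\Delta\Delta^\top)^{\lambda_j}\big).
$$

The $p_\lambda$ are linearly independent on $d\times d$ matrices. So the supremum of $|\sum c_\lambda p_\lambda|$ over unit $d\times d$ matrices is a norm on the vector $(c_\lambda)$, and this norm does not involve $m$ or $n$. Equivalence of norms gives $\sum|c_\lambda|\le C_dK$. On a unit matrix of any size, $p_{(1,\dots,1)}=1$ and every other $p_\lambda$ lies in $[0,\rho]$. Both bounds follow. ∎

### A.2. Gradient moments

**Proposition 4.** *For fixed $q\ge1$, uniformly over unit $\Delta$,*

$$
\text{(i)}\ \ T_q-B\tau_q=O(1),\qquad \text{(ii)}\ \ \mathbb EY_q^2=O(1),\qquad \text{(iii)}\ \ \mathbb E\big(\|G\|_{\rm F}^2-T_1\big)^{2q}=O(B^q).
$$

**Proof.** The left sides are invariant homogeneous polynomials of degrees $2q$, $4q$ and $4q$. By Lemma 3, we may assume that $\Delta$ is supported in the upper left $2q\times2q$ corner.

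Form a graph whose vertices are the $m$ rows, the $n$ columns and the $B$ samples. Join sample $i$ to row $j$ by an edge carrying $u_{ij}$, and to column $k$ by an edge carrying $v_{ik}$. Matrix multiplication gives

$$
\big((GG^\top)^\ell\big)_{jj}=B^{-2\ell}\sum_\omega X_\omega . \tag{7}
$$

The sum is over closed walks of $4\ell$ steps that start at row $j$ and repeat the pattern row, sample, column, sample. The variable $X_\omega$ is the product of the edge variables along $\omega$ and of one factor $z_i$ for each visit to sample $i$. Its moments are $O(1)$ by (1) and Hölder's inequality.

Call the first $2q$ rows and the first $2q$ columns *pinned*, and all other vertices *free*. An edge between free vertices carries a standard Gaussian that is independent of the other edge variables and of every $z_i$. Call a tuple of walks *admissible* if no such edge is used exactly once in total. By this independence, only admissible tuples contribute to the expectations below.

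Consider an admissible tuple with $2L$ steps in total. If the graph it traces has $\nu$ connected components without a pinned vertex, then

$$
\#\{\text{free vertices visited}\}\le L+\nu. \tag{8}
$$

Indeed, delete the pinned vertices, and assign each step to the remaining component that contains its sample. A component with $f$ vertices has at least $f-1$ edges, so it receives at least $2f-2$ steps. If it was attached to a pinned vertex, it receives at least two more, because a closed walk that enters it must also leave it. Summing over components proves (8).

For walks of fixed lengths, $O(B^f)$ tuples visit at most $f$ free vertices. We now apply (8) three times.

*(i)* Sum (7) over $j$, with $\ell=q$. Walks with at most $2q$ free vertices contribute $O(1)$. By (8), every other admissible walk avoids the pinned vertices and visits $2q+1$ vertices. It has at most $2q$ distinct edges, so it traces a tree and uses each edge twice.

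Order the children of each vertex by first visit. Up to labels, these walks are then exactly the contour walks of the plane trees with $2q$ edges, rooted at a row, in which each edge joins a sample to a row or column, and the neighbors of each sample alternate cyclically between rows and columns. Such a tree has $B^{2q+1}\alpha^{\#\text{rows}}\beta^{\#\text{columns}}(1+O(B^{-1}))$ labelings, each with $\mathbb EX_\omega=\prod_{\text{samples }i}\mu_{\deg i}$. It remains to show that $\tau_q$ is the total weight of these trees, where a tree has weight

$$
\alpha^{\#\text{rows}}\beta^{\#\text{columns}}\prod_{\text{samples }i}\mu_{\deg i}.
$$

Let $x(\xi)$ and $y(\xi)$ be the weighted generating series of such trees rooted at a row and at a column, respectively. Here $\xi$ marks half the number of edges, and one-vertex trees are included. In any larger tree, the first child of the root is a sample, of some degree $2\ell$. Deleting it leaves an ordered list of $2\ell$ arbitrary trees, rooted alternately at rows and columns. Therefore

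$$
x=\alpha+M(\xi xy),\qquad y=\beta+M(\xi xy).
$$

Thus $w=\xi xy$ solves $w=\xi(\alpha+M(w))(\beta+M(w))$, and Lagrange inversion gives

$$
[\xi^q]x=\frac1q[w^{q-1}]\,M'(w)\,(\alpha+M(w))^q(\beta+M(w))^q=\tau_q .
$$

The last equality uses the binomial theorem and $\frac1q[w^{q-1}]M'M^{\ell-1}=\frac1\ell[w^q]M^\ell$.

*(ii)* The unit matrix $\Delta$ is supported on the pinned rows, so Cauchy–Schwarz gives

$$
Y_q^2\le\sum_{j\le2q}(A_qA_q^\top)_{jj}=\sum_{j\le 2q}\big((GG^\top)^{2q-1}\big)_{jj}.
$$

Use (7) with $\ell=2q-1$. Each walk starts at a pinned vertex, so $\nu=0$, and by (8) there are $O(B^{2\ell})$ admissible walks. The expectation is $O(1)$.

*(iii)* By (7), the left side equals

$$
B^{-4q}\sum_{\omega_1,\dots,\omega_{2q}}\mathbb E\prod_{r=1}^{2q}\big(X_{\omega_r}-\mathbb EX_{\omega_r}\big),
$$

where each walk has four steps. A term vanishes if the tuple is not admissible. It also vanishes if some walk shares no sample with the others, since that factor is then centered and independent of the rest. In the remaining tuples every component contains at least two walks, so $\nu\le q$. By (8) with $L=4q$, there are $O(B^{5q})$ of them. ∎

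Part (i) proves (6). In particular $T_q\asymp B$, and since $\tau_1=\alpha\beta$,

$$
\kappa T_1=1+O(B^{-1}). \tag{9}
$$

### A.3. The drift

**Proposition 5.** *For unit $\Delta$, we have $\mathbb EY_1=1$ and, for fixed $q\ge2$,*

$$
\mathbb EY_q=T_q/T_1+O(B^{-1/2}+\rho).
$$

**Proof.** The first claim holds because $Y_1=B^{-1}\sum_i z_i^2$. For the second, by (9), it suffices to bound $F(\Delta)=\mathbb EY_q-\kappa T_q$. This is an invariant homogeneous polynomial of degree $2q$, and it is $O(1)$ on unit matrices by Proposition 4.

Let $\Delta'$ be uniform on the unit sphere of $\mathbb R^{m\times n}$ and independent of the batch. In

$$
\rho(\Delta')=\sum_{j,j',k,k'}\Delta'_{jk}\Delta'_{j'k}\Delta'_{j'k'}\Delta'_{jk'},
$$

only the $O(B^3)$ terms with $j=j'$ or $k=k'$ have nonzero mean, and each such mean is $O(B^{-4})$. So $\mathbb E\rho(\Delta')=O(B^{-1})$, and Lemma 3 gives

$$
F(\Delta)=\mathbb EF(\Delta')+O\big(\rho(\Delta)+B^{-1}\big).
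$$

To bound $\mathbb EF(\Delta')$, build $G$ and $A_q$ from $\Delta'$, and average over both $\Delta'$ and the batch. Let $\Pi$ be the orthogonal projection of $\mathbb R^{m\times n}$ onto the span of the $B$ matrices $u_iv_i^\top$. Given the batch, the reflection $2\Pi-\mathrm{Id}$ preserves the law of $\Delta'$. It fixes every residual $\langle\Delta',u_iv_i^\top\rangle$, and so leaves $A_q$ unchanged, while it negates $\Delta'-\Pi\Delta'$. Thus $\mathbb E\langle\Delta'-\Pi\Delta',A_q\rangle=0$. Since $\langle G,A_q\rangle=\operatorname{Tr}((GG^\top)^q)$, we obtain

$$
\mathbb EF(\Delta')=\mathbb E\langle\Pi\Delta'-\kappa G,\;A_q\rangle. \tag{10}
$$

The rank of $\Pi$ is at most $B$, so $\mathbb E\|\Pi\Delta'\|_{\rm F}^2\le\kappa$. Also $\Pi G=G$, so $\mathbb E\langle\Pi\Delta',G\rangle=\mathbb E\langle\Delta',G\rangle=1$. By (9),

$$
\mathbb E\|\Pi\Delta'-\kappa G\|_{\rm F}^2\le\kappa-2\kappa+\kappa\big(1+O(B^{-1})\big)=O(B^{-2}).
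$$

Finally, $\mathbb E\|A_q\|_{\rm F}^2=\mathbb E\operatorname{Tr}((GG^\top)^{2q-1})=O(B)$. By Cauchy–Schwarz, (10) is $O(B^{-1/2})$. ∎

### A.4. Gradient normalization and conclusion

Return to a fixed unit $\Delta$ and put $S=\|G\|_{\rm F}^2/T_1$. Proposition 4(iii) gives $\mathbb E(S-1)^{2p}=O(B^{-p})$ for every fixed integer $p\ge1$. Let

$$
(Z,d)=(Y_q,\,2q-1)\qquad\text{or}\qquad (Z,d)=\big(B^{-1}\operatorname{Tr}((GG^\top)^q),\,2q\big).
$$

In both cases $|Z|\le\|G\|_{\rm F}^d$. Also $\mathbb EZ^2=O(1)$, by Proposition 4(ii) in the first case and by $\mathbb EZ^2\le mT_{2q}/B^2$ in the second.

If $S\ge\frac12$, then $|S^{-d/2}-1|\le C|S-1|$. If $S<\frac12$, then $|Z|\,|S^{-d/2}-1|\le|Z|S^{-d/2}\le T_1^{d/2}$. Cauchy–Schwarz and Markov's inequality with $p=d$ now give

$$
\big|\mathbb E[ZS^{-d/2}]-\mathbb EZ\big|\le C\,\mathbb E|Z(S-1)|+T_1^{d/2}\,\mathbb P(S<\tfrac12)=O(B^{-1/2}).
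$$

We have $Z/\|G\|_{\rm F}^d=T_1^{-d/2}ZS^{-d/2}$ and $T_q\asymp B$. With Proposition 5, the two choices of $Z$ therefore yield

$$
\mathbb E\big\langle\Delta,(\widehat G\widehat G^\top)^{q-1}\widehat G\big\rangle=\frac{T_q}{T_1^{q+1/2}}\big(1+O(B^{-1/2}+\rho)\big), \tag{11}
$$

$$
\mathbb E\operatorname{Tr}\big((\widehat G\widehat G^\top)^q\big)=\frac{T_q}{T_1^q}\big(1+O(B^{-1/2})\big), \tag{12}
$$

where $\rho$ is absent from (11) when $q=1$.

Expanding $\frac12\|\Delta-\eta Q\|_{\rm F}^2$ gives (3). Since $2\mathscr R(W_t)=1$, equation (11) for $q=1,2,3$ gives (4). With $\Sigma=\widehat G\widehat G^\top$,

$$
\|Q\|_{\rm F}^2=\operatorname{Tr}\big(a^2\Sigma+2ab\,\Sigma^2+(b^2+2ac)\Sigma^3+2bc\,\Sigma^4+c^2\Sigma^5\big),
$$

so (12) gives (5). This proves Theorem 1. ∎

## Appendix B. Comparison with the formulas of [8]

This appendix is not used in the proof.

### B.1. Trace moments

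With $\gamma=\alpha\beta$ and $h_j=\alpha^j+\beta^j$, formula (2) reads

$$
\begin{aligned}
\tau_1&=\gamma\mu_2,\\
\tau_2&=\gamma^2\mu_4+\gamma h_1\mu_2^2,\\
\tau_3&=\gamma^3\mu_6+3\gamma^2h_1\mu_2\mu_4+\gamma(h_2+3\gamma)\mu_2^3,\\
\tau_4&=\gamma^4\mu_8+\gamma^3h_1(4\mu_2\mu_6+2\mu_4^2)+\gamma^2(6h_2+16\gamma)\mu_2^2\mu_4+\gamma(h_3+6\gamma h_1)\mu_2^4,\\
\tau_5&=\gamma^5\mu_{10}+5\gamma^4h_1(\mu_2\mu_8+\mu_4\mu_6)+\gamma^3(10h_2+25\gamma)(\mu_2^2\mu_6+\mu_2\mu_4^2)\\
&\quad+\gamma^2(10h_3+50\gamma h_1)\mu_2^3\mu_4+\gamma(h_4+10\gamma h_2+20\gamma^2)\mu_2^5 .
\end{aligned}
$$

Multiplied by $B$, these are (102)–(106) of [8], with like terms collected.

### B.2. Drift terms

For unit $\Delta$ and $\rho\to0$, both drift formulas have the form $aD_1T_1^{-1/2}+bD_2T_1^{-3/2}+cD_3T_1^{-5/2}$. To leading order their coefficients are as follows.

| | Printed in [8] | Theorem 1 |
|---|---|---|
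| $D_1$ | $2$ | $1$ |
| $D_2$ | $\gamma$ | $h_1+3\gamma$ |
| $D_3$ | $(\gamma+3\alpha\gamma+\alpha^2)/B$ | $h_2+3\gamma+9\gamma h_1+15\gamma^2$ |

The value $D_1=1$ reflects $\mathbb EG=\Delta$, and agrees with the normalized SGD recursion in Theorem 2 of [8]. The value of $D_2$ can be checked directly from

$$
Y_2=B^{-3}\sum_{i,j,k=1}^B z_iz_jz_k\,\langle v_i,v_j\rangle\langle u_j,u_k\rangle\,u_i^\top\Delta v_k .
$$

Use $\mathbb E[z_iu_iv_i^\top]=\Delta$, together with $\mathbb E[\|u\|^2f(u)]=(m+\deg f)\,\mathbb Ef(u)$ for homogeneous polynomials $f$, and the same identity for $v$. The mean of a summand is then:

| Indices | Mean |
|---|---|
| all distinct | $\rho$ |
| $i=j\ne k$ | $(n+2)(1+2\rho)$ |
| $j=k\ne i$ | $(m+2)(1+2\rho)$ |
| $i=k\ne j$ | $\mu_4$ |
| $i=j=k$ | $(m+4)(n+4)\mu_4$ |

Hence

$$
\mathbb EY_2=\rho+(h_1+3\gamma)(1+2\rho)+O(B^{-1})=\frac{T_2}{T_1}+(1+2h_1)\rho+O(B^{-1}).
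$$

This confirms $D_2$ and shows that the error $O(\rho)$ in Theorem 1 is attained. It also shows why the approximation assumed in [8] cannot be used. Proposition 9 there keeps only the terms with $k\notin\{i,j\}$, but the third and fifth rows of the table contribute at leading order.
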